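\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[STRUCTURALLY STABLE CONTROLLABILITY BY FEW FORCES]{STRUCTURALLY STABLE APPROXIMATE CONTROLLABILITY OF EULER AND NAVIER-STOKES EQUATIONS ON THE TORUS BY FEW FORCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study approximate controllability, between smooth states and in any time, of the Euler and Navier-Stokes equations on the torus $\T^d$. The controls are the unrestricted amplitudes of few fixed smooth forces; forces and states may have nonzero mean. For $d=2$ we prove that an open and dense set of pairs of forces controls both equations. No force has to be a steady flow. For every $d\geq 2$ we prove that approximate controllability of the Euler equation survives small perturbations of the forces, implies that of the Navier-Stokes equation, and holds for a nonempty open set of $d$-tuples of forces. Fewer than $d$ forces cannot control the mean velocity.
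\end{abstract}

\maketitle

\section{Introduction}\label{intr}

Agrachev and Sarychev \cite{AS1,AS2,AS3} proved that the Navier-Stokes (NS) and Euler equations on several 2D domains are approximately controllable by forcing few modes. Their method was carried over to the 3D torus by Shirikyan \cite{Sh} and Nersisyan \cite{Ne}. Recently Buffe, Duca and Parada \cite{BDP} combined it with the return method to treat explicit families of localized forces.

The method adds new controlled directions by {\em Lie extensions}. An extension can be made only when the forces satisfy an exact quadratic relation; typically one of them is a steady Euler flow. An arbitrarily small perturbation of the forces destroys such relations. On the role of this quadratic obstacle for general control systems see \cite{BP}.

Sarychev \cite{Sa} suggested that this rigidity is a defect of the method, and that controllability should be {\em structurally stable} with respect to the controlled directions. He examined the question on a finite-dimensional model, the multidimensional rigid body, and announced criteria valid for open dense sets of torques. In the damped case these criteria still need one steady direction; see also \cite{BS}. We know of no result for the Euler or NS equation which gives approximate controllability for an open set of finite families of forces.

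In the present paper we establish structural stability on the torus $\T^d$, in the space of all divergence-free fields, with no restriction on the mean. For $d=2$ {\em an open dense set of pairs of forces} controls the Euler equation, and the NS equation with any viscosity. For every $d\geq2$ the controlling families of forces form an open set, which is nonempty as soon as there are $d$ forces.

Two finite-dimensional tools are missing here. Recurrence, which neutralizes the quadratic obstacle for the rigid body, is not available for a fluid. Continuity does not give openness either, since the admissible perturbation shrinks as the required accuracy grows.

We replace them by the following construction. A force $G=U+g$ with Diophantine mean $U$ accelerates the fluid to infinite speed in finite time. If the fluid starts close enough to the uniform flow $U$, then its deviation from a uniform flow stays bounded along a sequence of moments. Seen from the fast flow, different Fourier harmonics of a force oscillate with different frequencies, so they can be controlled separately. Each harmonic is a steady flow, and Lie extensions become possible. Afterwards the fluid is decelerated, with an amplification of errors which does not depend on the speed attained. Thus control with {\em arbitrary} accuracy is reduced to reaching two {\em fixed open sets}, the neighborhoods of $\pm U$. For $d=2$ we reach them, for almost every $U$, by a train of impulses with arithmetically chosen waiting times.

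Several ingredients come from earlier work. Passing along a large trajectory from rest to rest, and treating data and viscosity by scaling, is the scheme of Coron's return method \cite{Co}. Uniform flows on the torus serve as reference trajectories in \cite{NR}. Averaging of a force by a fast mean flow is studied in \cite{CZ,CMTZ}, and normal forms for the Euler equation near Diophantine uniform flows in \cite{BM}. Our basic estimate uses a modified energy, in the spirit of \cite{HITW}. The Lie extensions are those of \cite{AS1,AS2}, in the short-time form of \cite{GHM}. The new points are the acceleration with uniform estimates and the train of impulses (Section~\ref{acc}).

\section{Euler and NS equations on the torus}\label{eqs}

Let $\T^d=\R^d/2\pi\Z^d$, $d\geq2$, with the normalized Lebesgue measure, and let $\mean{u}$ denote the mean of $u$. The state space $\cH$ consists of all smooth real divergence-free vector fields on $\T^d$. Its $C^\infty$ topology is given by the norms
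\[
\|u\|_s^2=\sum_{|\gamma|\leq s}\|\partial^\gamma u\|_{L^2}^2,\qquad s=0,1,2,\dots
\]
A set is {\em bounded in $\cH$} if it is bounded in each of these norms; it is then precompact. We put
\[
s_0=\lfloor d/2\rfloor+2,\qquad m=2s_0+2d+2,
\]
so that $\|u\|_{C^1}\leq C\|u\|_{s_0}$.

Let $\Pi$ be the Leray projection and
\[
\beta(u,w)=\Pi(u\cdot\nabla w+w\cdot\nabla u),\qquad B(u)=\tfrac12\beta(u,u).
\]
The values of $\beta$ have zero mean. A field $u$ is {\em steady} if $B(u)=0$. The NS equation ($\nu>0$) and the Euler equation ($\nu=0$) read
\begin{equation}\label{ns}
\dot u+B(u)=\nu\Delta u+f(t).
\end{equation}
Forces are piecewise smooth curves in $\cH$, and solutions are continuous piecewise smooth curves in $\cH$. The Cauchy problem has a unique local solution. It can be continued as long as $\|u\|_{s_0}$ is bounded, and for $d=2$ it is global \cite{MB}.

We use three symmetries of (\ref{ns}).

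{\em Scaling.} For $\lambda>0$ the curve $\lambda u(\lambda t)$ is a solution with viscosity $\lambda\nu$ and force $\lambda^2f(\lambda t)$.

{\em Reversal.} For $\nu=0$ the curve $-u(-t)$ is a solution with force $f(-t)$.

{\em Galilean invariance.} If $u(t,x)=c+w(t,x-ct)$ with $c\in\R^d$, then $w$ is a solution with force $f(t,x+ct)$.

A vector $U\in\R^d$ is {\em nonresonant} if $k\cdot U\neq0$ for all $k\in\Z^d\setminus0$. It is {\em Diophantine} if $|k\cdot U|\geq c|k|^{-d}$ for all such $k$ and some $c>0$. Almost every vector is Diophantine. For Diophantine $U$ the operator
\[
D=U\cdot\nabla=\beta(U,\cdot)
\]
is invertible on smooth fields and functions of zero mean, and $\|D^{-1}g\|_s\leq C\|g\|_{s+d}$.

For $k\in\Z^d\setminus0$ let $\cP_k$ be the space of {\em plane waves} $\xi e^{ik\cdot x}$, where $\xi\in\mathbb{C}^d$, $\xi\cdot k=0$. Put $\cP_0=\{0\}$. The complex bilinear extension of $\beta$ maps $\cP_k\times\cP_l$ into $\cP_{k+l}$:
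\begin{equation}\label{table}
\beta(\xi e^{ik\cdot x},\xi'e^{il\cdot x})=i\,\Pi\left(\left[(\xi\cdot l)\xi'+(\xi'\cdot k)\xi\right]e^{i(k+l)\cdot x}\right).
\end{equation}
The real and imaginary parts of a plane wave are steady. The {\em harmonics} of $G\in\cH$ are the plane waves $\hat G(k)e^{ik\cdot x}$, $k\neq0$, of its Fourier series.

\section{Controllability by few forces: problem setting and main results}\label{main}

We consider the system
\begin{equation}\label{sys}
\dot u+B(u)=\nu\Delta u+\sum_{j=1}^rG^jv_j(t),\qquad \nu\geq0,\quad G^j\in\cH .
\end{equation}
The controls $v_j$ are real piecewise smooth functions, with no prescribed bound. When we say that a control steers one state to another, existence of the smooth solution on the whole time interval is part of the claim.

System (\ref{sys}) is {\em approximately controllable} if for all $u_0,u_1\in\cH$, all $T,\delta>0$ and every $s$, some control steers $u_0$ in time $T$ to a state $u(T)$ with $\|u(T)-u_1\|_s<\delta$.

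The mean $\mean{u}$ can move only along
\[
\cL=\operatorname{span}\{\mean{G^1},\dots,\mean{G^r}\}\subset\R^d .
\]
Hence approximate controllability requires $\cL=\R^d$, and so $r\geq d$. We call the system {\em approximately controllable along $\cL$} if the above property holds for all $u_0,u_1$ with $\mean{u_1-u_0}\in\cL$.

A family $(G^1,\dots,G^r)$ is {\em controlling} if (\ref{sys}) is approximately controllable for every $\nu\geq0$. Our principal result is

\begin{theorem}\label{generic}
Let $d=2$ and $r\geq2$. The controlling families form an open and dense subset of $\cH^r$. In particular, a generic pair of forces approximately controls the Euler equation and all the NS equations on $\T^2$. $\Box$
\end{theorem}

Openness holds in every dimension, and under a weak hypothesis which concerns only the Euler equation.

\begin{theorem}\label{open}
Let $d\geq2$. Assume that for $\nu=0$ the states attainable by (\ref{sys}) from rest, in unrestricted time, are dense in $\cH$ for the norm $\|\cdot\|_{s_0}$. Then there is $\delta>0$ such that every family $(\tilde G^1,\dots,\tilde G^r)\in\cH^r$ with $\max_j\|\tilde G^j-G^j\|_m<\delta$ is controlling. $\Box$
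\end{theorem}

The remaining results involve an algebraic condition. Let $\cA$ be the smallest complex linear space which contains the harmonics of $G^1,\dots,G^r$ and is closed under $\beta$. It is spanned by plane waves, so $\cA=\bigoplus_k\cA_k$ with $\cA_k\subset\cP_k$. We call the family {\em generating} if $\cA_k=\cP_k$ for all $k$. This condition does not involve the means. It is open, it is dense for $r\geq d-1$, and it needs to be checked only for $|k|\leq2$ (Proposition~\ref{alg}). For example, on $\T^2$ the single field with stream function $\cos x_1+\cos(x_1+x_2)$ is generating.

Density in Theorem~\ref{generic} comes from the study of a single force.

\begin{theorem}\label{one}
Let $d=2$, and let $g\in\cH$ have zero mean. If $g$ is generating, then for almost every $U\in\R^2$ the system
\[
\dot u+B(u)=\nu\Delta u+(U+g)v(t)
\]
is approximately controllable along $\R U$ for all $\nu\geq0$. In particular it is approximately controllable between states of zero mean. If $g$ is not generating, this fails for all $U$ and $\nu$. $\Box$
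\end{theorem}

In any dimension we obtain a complete criterion near uniform forces. It shows that the least possible number $r=d$ is attained on an open set.

\begin{theorem}\label{near}
Let $d\geq2$ and let $U^1,\dots,U^d$ be a basis of $\R^d$. There is $\delta>0$ such that a family $(G^1,\dots,G^d)\in\cH^d$ with $\max_j\|G^j-U^j\|_m<\delta$ is controlling if and only if it is generating. $\Box$
\end{theorem}

In the viscous case closeness to uniform forces can be dropped, at the price of leaving the time and the final mean velocity free.

\begin{theorem}\label{visc}
Let $d\geq2$, $\nu>0$, and let $\cL$ contain a nonresonant vector. The fields $u-\mean{u}$, where $u$ is attainable by (\ref{sys}) from rest in unrestricted time, are dense among the zero-mean fields of $\cH$ if and only if the family is generating. For $r\geq d$ this density therefore holds for an open dense set of families. $\Box$
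\end{theorem}

\begin{remark}
For a generic pair of forces on $\T^2$ the extension procedure of \cite{AS2,Sh} does not start. It replaces $E=\operatorname{span}\{G^1,G^2\}$ by the largest linear space whose elements have the form $\xi_0-\sum_{j\geq1} B(\xi_j)$, $\xi_j\in E$. This space equals $E$ whenever $G^1,G^2,B(G^1),B(G^2),\beta(G^1,G^2)$ are linearly independent. Independence holds on an open dense set, since the Gram determinant is a nonzero polynomial in $(G^1,G^2)$: take for $G^1$ the example above and $G^2(x)=G^1(10x)$. $\Box$
\end{remark}

\section{Control near a fast uniform flow}\label{fast}

\subsection{Key energy estimate}

We shall perturb flows of the form $aU+\phi h+z$ for which $\int|\phi|\,dt$ is arbitrarily large. The usual energy estimate loses the factor $\exp(C\int|\phi|\,dt)$. Fast transport by $aU$ removes this loss.

\begin{proposition}\label{energy}
Let $U$ be Diophantine, $h\in\cH$, $s\geq s_0$ and $0\leq\nu\leq K$. On a segment $I=[t_-,t_+]$ let
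\begin{equation}\label{form}
\begin{gathered}
V(t)=a(t)U+\phi(t)h+z(t),\qquad \phi=a\theta,\\
|\theta|+|\dot\theta|+|\theta\phi|\leq K,\qquad \int_I(1+\|z\|_{s+1})\,dt\leq K,
\end{gathered}
\end{equation}
where $a,\theta$ are smooth real functions and $z$ is a continuous piecewise smooth curve in $\cH$. There are $c,C>0$, depending only on $s,K,U$ and an upper bound for $\|h\|_{s+s_0+d+2}$, with the following properties.

(i) If $\dot w+\beta(V,w)+\kappa B(w)=\nu\Delta w+F$ on $[t_-,t]\subset I$, where $\kappa\in\{0,1\}$, then
\[
\|w(t)\|_s\leq C\exp\Big(C\kappa\int_{t_-}^t\|w\|_{C^1}\Big)\Big(\|w(t_-)\|_s+\int_{t_-}^t\|F\|_s\Big).
\]

(ii) Let $\dot V+B(V)=\nu\Delta V+f+R$, let $u_-\in\cH$, and suppose that
\[
\sigma:=\|u_--V(t_-)\|_s+\int_I\|R\|_s\,dt\leq c .
\]
Then the solution of (\ref{ns}) with $u(t_-)=u_-$ exists on $I$, and $\|u-V\|_s\leq C\sigma$ there. $\Box$
\end{proposition}

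\begin{proof}
(i) Put $\cD=\partial_t+(V+\kappa w)\cdot\nabla$. With summation over repeated indices, the equation is
\begin{equation}\label{transp}
\cD w=-w\cdot\nabla V-\nabla p+\nu\Delta w+F,\qquad
-\Delta p=2\partial_iV_j\partial_jw_i+\kappa\,\partial_iw_j\partial_jw_i .
\end{equation}
Collect the derivatives of $w$ into the vector $J=(\partial^\gamma w)_{|\gamma|\leq s}$, so that $\|J\|_{L^2}=\|w\|_s$. We differentiate (\ref{transp}) and separate the terms which contain $\phi h$:
\begin{equation}\label{jet}
\cD J=\phi\,(MJ-P)+\nu\Delta J+N .
\end{equation}
The terms of (\ref{jet}) are as follows.

The vector $MJ$ has components $-[\partial^\gamma,h\cdot\nabla]w-\partial^\gamma(w\cdot\nabla h)$. Thus the entries of the matrix $M(x)$ are constant linear combinations of derivatives of $h$ of orders $1,\dots,s+1$. In particular $\mean{M}=0$.

Next, $P=(\nabla\partial^\gamma p_1)_{|\gamma|\leq s}$, where $-\Delta p_1=2\partial_ih_j\partial_jw_i$. Hence $\|P\|_{L^2}\leq C\|w\|_s$, and $\int J\cdot P=0$ because $w$ is divergence-free.

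Finally, $N$ contains the derivatives of $F$ and the commutator, product and pressure terms which come from $z$ and $\kappa w$. The standard product and commutator inequalities \cite{MB} give
\[
\|N\|_{L^2}\leq C(\|z\|_{s+1}+\kappa\|w\|_{C^1})\|w\|_s+\|F\|_s .
\]

Introduce the symmetric matrices $S,Q$ and the energy $\mathcal{E}$ by
\[
S=D^{-1}(M+M^{\top}),\qquad Q=\exp(-\theta S),\qquad \mathcal{E}=\int QJ\cdot J\,dx .
\]
We have $\|S\|_{C^2}\leq C$. Therefore $C^{-1}\|w\|_s^2\leq\mathcal{E}\leq C\|w\|_s^2$, and
\[
\|Q-\mathrm{Id}\|_{C^2}\leq C|\theta|,\qquad |\partial_tQ|\leq C,\qquad |DQ+\theta DS|\leq C\theta^2 .
\]
Since $a\theta=\phi$ and $a\theta^2=\theta\phi$ is bounded,
\begin{align*}
\cD Q&=\partial_tQ+aDQ+(\phi h+z+\kappa w)\cdot\nabla Q\\
&=-\phi(M+M^\top)+O(1+|z|+\kappa|w|).
\end{align*}
The transporting field is divergence-free, so
\[
\dot{\mathcal{E}}=2\int QJ\cdot\cD J+\int(\cD Q)J\cdot J .
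\]
The terms with the factor $\phi$ add up to
\[
2\phi\int QJ\cdot(MJ-P)-2\phi\int MJ\cdot J=2\phi\int(Q-\mathrm{Id})J\cdot(MJ-P),
\]
which is at most $C|\theta\phi|\,\|w\|_s^2\leq C\|w\|_s^2$. The viscous term equals
\[
-2\nu\int Q\,\partial_iJ\cdot\partial_iJ+\nu\int(\Delta Q)J\cdot J\leq C\|w\|_s^2 .
\]
Altogether
\[
\dot{\mathcal{E}}\leq C(1+\|z\|_{s+1}+\kappa\|w\|_{C^1})\,\mathcal{E}+C\|F\|_s\,\mathcal{E}^{1/2},
\]
and Gronwall's inequality proves (i).

(ii) Apply (i) to $w=u-V$, with $\kappa=1$ and $F=-R$. As long as $\|w\|_s\leq1$ we get $\|w\|_s\leq C\sigma$. For small $c$ this is at most $1/2$, so the solution and the bound extend to all of $I$.
\end{proof}

For $a=\theta=0$ part (ii) is the ordinary continuous dependence on the initial state and on the force. We record three further cases of it.

(a) {\em Oscillating forces.} Let $u$ solve (\ref{ns}) on $[0,1]$. Suppose that $u_n(0)\to u(0)$ in $\cH$, and that $\Psi_n(t)=\int_0^t(f_n-f)\to0$ in $\cH$, uniformly in $t$. Then for large $n$ the solutions $u_n$ with forces $f_n$ exist on $[0,1]$, and $u_n(1)\to u(1)$ in $\cH$. To see this take $V=u+\Psi_n$.

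(b) {\em Impulses.} The force $\xi/\tau$, applied during time $\tau\to0$, steers $u$ to $u+\xi+o(1)$. Take $V=u+(t/\tau)\xi$; then $R=O(1)$.

(c) {\em Quadratic drift.} Free motion during time $\tau\to0$ takes $u+\tau^{-1/2}\xi$ to $u+\tau^{-1/2}\xi-B(\xi)+o(1)$. Take $V=u+\tau^{-1/2}\xi-(t/\tau)B(\xi)$; then $V$ and $R$ are $O(\tau^{-1/2})$.

\subsection{Algebra of plane waves and Lie extensions}

The computation behind the first item below is well known; compare \cite{AS1,Ro}.

\begin{proposition}\label{alg}
(i) If $\cA_k=\cP_k$ for $0<|k|\leq2$, then the family is generating.

(ii) Generating families form a subset of $\cH^r$ which is open for the $L^2$ norm. It is dense in $\cH^r$ if $r\geq d-1$.

(iii) For every $\nu\geq0$, all harmonics of a state attainable by (\ref{sys}) from rest belong to $\cA$. $\Box$
\end{proposition}

\begin{proof}
(i) Let $k,l$ be nonparallel and $|k|\neq|l|$. Denote by $\perp$ the rotation by a right angle in their plane. For $\xi=k^\perp$, $\xi'=l^\perp$ the square bracket in (\ref{table}) equals $(k^\perp\cdot l)(l^\perp-k^\perp)$. Its scalar product with $(k+l)^\perp$ is $(k^\perp\cdot l)(|l|^2-|k|^2)\neq0$. For $\xi=k^\perp$ and $\xi'$ orthogonal to the plane the bracket equals $(k^\perp\cdot l)\xi'$. Hence $\beta(\cP_k,\cP_l)$ spans $\cP_{k+l}$.

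Every $n\in\Z^d$ with $|n|>2$ is the sum of two such vectors, both shorter than $n$. Indeed, if $n$ is not on a coordinate axis, take for $l$ a unit lattice vector with $l\cdot n>0$. Otherwise $n=|n|\mathbf{e}$ with $|n|\geq3$, and we take $l=\mathbf{e}+\mathbf{e}'$, where $\mathbf{e}'$ is a unit lattice vector orthogonal to $\mathbf{e}$. Now use induction on $|n|^2$.

(ii) For a generating family each $\cP_k$, $0<|k|\leq2$, has a basis made of iterated $\beta$-products of harmonics. When the forces vary, these products vary continuously and remain in $\cP_k$. By (i) this gives openness. If $r\geq d-1=\dim\cP_k$, a small change of finitely many Fourier coefficients makes the harmonics themselves span these $\cP_k$.

(iii) Let $\cH'\subset\cH$ consist of the fields, of any mean, whose harmonics lie in $\cA$. It contains the $G^j$ and is invariant under $B$. The $L^2$-orthogonal projection onto $\cH'$ is a Fourier multiplier. Write the solution as $u=u'+w$, with $u'\in\cH'$ and $w\perp\cH'$. Then
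\[
\tfrac12\tfrac{d}{dt}\|w\|_0^2\leq-\int(u\cdot\nabla u)\cdot w=-\int(w\cdot\nabla u')\cdot w\leq C\|w\|_0^2 .
\]
Since $w(0)=0$, we get $w\equiv0$.
\end{proof}

Suppose that the force in (\ref{ns}) may take values in (finite-dimensional subspaces of) a given linear space. Write $u\rightsquigarrow u'$ if for all $s,\delta,T$ the state $u$ can be steered, in time less than $T$, to within $\delta$ of $u'$ in the norm $\|\cdot\|_s$. This relation is closed in $u'$. It is transitive by continuous dependence.

\begin{remark}\label{time}
If $u\rightsquigarrow u'$ whenever $\mean{u'-u}\in\cL$, then the system is approximately controllable along $\cL$. Indeed, the constant field $\mean{u_0}$ is an equilibrium. Choose a control which steers it close to $u_1$ in time less than $T/2$. Then steer $u_0$ sufficiently close to $\mean{u_0}$ in time less than $T/2$, wait, and apply the chosen control so as to finish at time $T$. $\Box$
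\end{remark}

The {\em extended system} is (\ref{ns}) with forces in the real span of $\cL$ and of the real and imaginary parts of all harmonics of $G^1,\dots,G^r$. The next statement is a version of the theorems of \cite{AS2,Sh,Ne}. We include its short proof.

\begin{proposition}\label{lext}
For a generating family and any $\nu\geq0$ the extended system is approximately controllable along $\cL$. $\Box$
\end{proposition}

\begin{proof}
Let $\cK$ be the set of $\xi\in\cH$ such that $u\rightsquigarrow u+t\xi$ for all $u\in\cH$ and $t\geq0$. It is a closed convex cone. By (b) it contains all the forces of the extended system. By (c), $\pm\xi\in\cK$ implies $-B(\xi)\in\cK$.

Let $\pm\xi,\pm\xi'\in\cK$, and let $\xi$ be steady. Then $\cK$ contains
\[
-B(\lambda\xi\mp\lambda^{-1}\xi')=\pm\beta(\xi,\xi')-\lambda^{-2}B(\xi').
\]
Letting $\lambda\to\infty$ we get $\pm\beta(\xi,\xi')\in\cK$. Products of plane waves are plane waves, so this step can be iterated. Thus $\cK$ contains all real elements of $\cA$. Being closed and convex, it contains every field with mean in $\cL$. Now apply Remark~\ref{time}.
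\end{proof}

\subsection{Splitting the forces into harmonics}

At high speed the original system imitates the extended one.

\begin{proposition}\label{split}
Let the family be generating, $\nu\geq0$, $U$ nonresonant and $A_n\to\infty$. Let $w_n,w_n'$ be bounded sequences in $\cH$ with $\mean{w_n'-w_n}\in\cL$. Then for any $s$ and $\delta>0$ there are an index $n$ and a control for (\ref{sys}) which steers $A_nU+w_n$, in time $1$, to within $\delta$ of $A_nU+w_n'$ in the norm $\|\cdot\|_s$. $\Box$
\end{proposition}

\begin{proof}
Along a subsequence, $w_n\to w$ and $w_n'\to w'$ in $\cH$, and $A_nU\to x_0$ in $\T^d$. By Proposition~\ref{lext} some force
\[
f(t,x)=\sum_{j=1}^r\sum_{|k|\leq k_0}c_{jk}(t)\,\hat G^j(k)e^{ik\cdot x},\qquad c_{j,-k}=\overline{c_{jk}},
\]
steers $w$ in time $1$ to a state $w''$ with $\|w''-w'(\cdot+x_0)\|_s<\delta$. Apply to (\ref{sys}) the real controls
\[
v_j(t)=\sum_{|k|\leq k_0}c_{jk}(t)\,e^{-iA_nt\,k\cdot U}.
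\]
In the frame moving with velocity $A_nU$ the initial state is $w_n$ and the force is
\[
f_n(t,x)=\sum_{j=1}^r\sum_{|k|\leq k_0}\sum_{l\in\Z^d}c_{jk}(t)\,e^{iA_nt(l-k)\cdot U}\,\hat G^j(l)e^{il\cdot x}.
\]
The terms with $l=k$ add up to $f$. The time primitive of each other term tends to zero uniformly, because $U$ is nonresonant. The coefficients $\hat G^j(l)$ decay faster than any power of $|l|$, so $\int_0^t(f_n-f)\to0$ in $\cH$ uniformly in $t$.

By (a) the final state in the moving frame tends to $w''$. In the original frame the final state is therefore $A_nU+w''(\cdot-x_0)+o(1)$, and any large $n$ in the subsequence will do.
\end{proof}

\section{Acceleration and a criterion of controllability}\label{acc}

\subsection{Acceleration to infinite speed}

Let $G=U+g$, where $U$ is Diophantine and $\mean{g}=0$. Put $t_n=1-2^{-n}$. Fix a smooth function $\chi:[0,1]\to[1,8]$, equal to $1$ near $0$ and to $8$ near $1$. For $A\geq1$ define a smooth function $a$ on $(-\infty,1)$ by
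\[
a(t)=A\quad(t\leq0),\qquad a(t)=8^nA\,\chi\big(2^{n+1}(t-t_n)\big)\quad(t_n\leq t\leq t_{n+1}).
\]
Put $\phi=\dot a/a$ and $\theta=\phi/a$. These functions vanish for $t\leq0$ and near every $t_n$. On $[0,1)$
\begin{equation}\label{rates}
\frac1a\leq\frac{C(1-t)^3}{A},\qquad |\phi^{(j)}|\leq\frac{C}{(1-t)^{j+1}}\quad(j=0,1,2),
\end{equation}
and consequently
\begin{equation}\label{theta}
|\theta|+|\dot\theta|+|\theta\phi|\leq C/A .
\end{equation}

We construct an approximate solution of the Euler equation with force $\dot aG$. Set
\[
h=D^{-1}g,\qquad Z=-a^{-1}D^{-1}\big(\dot\phi\,h+\phi^2B(h)\big),\qquad W=aU+\phi h+Z .
\]
The field $Z$ is well defined, because $h$ and $B(h)$ have zero mean. From $aD(\phi h)=\dot ag$ and $aDZ=-\dot\phi h-\phi^2B(h)$ we obtain
\[
\dot W+B(W)=\dot aG+R,\qquad R=\dot Z+\phi\beta(h,Z)+B(Z).
\]
By (\ref{rates}), for every $s$,
\begin{equation}\label{resid}
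\|Z\|_s\leq C_s(1-t)/A,\qquad \|R\|_s\leq C_s/A\qquad(0\leq t<1).
\end{equation}
Note also that $\mean{R}=0$ and $W(t_n)=8^nAU$.

From now on $|w|_*$ denotes $\|w\|_{s_0}$ if $d\geq3$, and the weaker norm $\|w\|_{W^{1,6}}$ if $d=2$.

\begin{proposition}\label{spin}
There are $A\geq1$ and $\eta>0$, depending only on $U$ and an upper bound for $\|g\|_m$, with the following property. If $q\in\cH$ and $|q-U|_*\leq\eta$, then the solution of
\[
\dot u+B(u)=\dot aG,\qquad u(0)=Aq,
\]
exists on $[0,1)$, and $u-W$ is bounded in $\cH$ on $[0,1)$. The same $A,\eta$ serve for the force $-G$, with $-U$ in place of $U$. $\Box$
\end{proposition}

\begin{proof}
The difference $w=u-W$ satisfies
\[
\dot w+\beta(W,w)+B(w)=-R,\qquad |w(0)|_*\leq A\eta .
\]
By (\ref{theta}) and (\ref{resid}), Proposition~\ref{energy} applies to $V=W$ on all segments $[0,t]$, $t<1$, with constants independent of $t$ and $A$. By its part (i) it suffices to bound $\|w\|_{s_0}$ on $[0,1)$.

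The constants used below to choose $A$ and $\eta$ depend only on $|U|$, the Diophantine constant of $U$, and a bound for $\|g\|_m$. In particular they are the same for $-G$.

{\em Case $d\geq3$.} Let $c$ be given by Proposition~\ref{energy}(ii) for $s=s_0$. Choose $A$ so large that $\|R\|_{s_0}\leq c/2$, and take $\eta=c/(2A)$.

{\em Case $d=2$.} The solution exists on $[0,1)$. Take $\eta=1/A$, with $A$ to be chosen, and put
\[
X(t)=\max_{[0,t]}\|w\|_{W^{1,6}},\qquad \zeta=\curl w,\qquad \cD=\partial_t+u\cdot\nabla .
\]
Then $X(0)\leq1$ and $\|w\|_{L^\infty}\leq CX$. In (\ref{transp}) we have
\[
\|\nabla p\|_{L^\infty}\leq C\|\Delta p\|_{L^3}\leq C\big((1+|\phi|)X+X^2\big),
\]
so that $|\cD w|\leq C(1+|\phi|)(1+X)^2$. The vorticity equation reads
\[
\cD\zeta=-\phi\,w\cdot\nabla\curl h-w\cdot\nabla\curl Z-\curl R .
\]
To remove the first term on the right put $b=D^{-1}\nabla\curl h$, where $D^{-1}$ acts on each component. Since $\theta aDb=\phi\nabla\curl h$,
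\begin{align*}
\cD(\zeta+\theta\,w\cdot b)={}&-w\cdot\nabla\curl Z-\curl R+\dot\theta\,w\cdot b\\
&+\theta\,\cD w\cdot b+\theta\,w\cdot\big((\phi h+Z+w)\cdot\nabla b\big).
\end{align*}
By (\ref{theta}) and (\ref{resid}), both the right-hand side and $\theta\,w\cdot b$ are bounded pointwise by $CA^{-1}(1+X)^2$. Integration along the area-preserving flow of $u$ gives
\begin{equation}\label{vort}
\|\zeta(t)\|_{L^\ell}\leq\|\zeta(0)\|_{L^\ell}+CA^{-1}(1+X(t))^2,\qquad \ell=6,\ \infty .
\end{equation}

The mean of $w$ is constant, and $\|w\|_{W^{1,6}}\leq C(|\mean{w}|+\|\zeta\|_{L^6})$. Hence
\[
X\leq C_0+C_0A^{-1}(1+X)^2
\]
with some $C_0\geq1$ independent of $A$. Choose $A>C_0(C_0+2)^2$. Then the continuous function $X$ never takes the value $C_0+1$, and so it is bounded. By (\ref{vort}), $\|\zeta\|_{L^\infty}$ is bounded as well.

In the rest of the proof the constants may depend on $q$. The logarithmic inequality of \cite{BKM,MB},
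\[
\|w\|_{C^1}\leq C(1+|\mean{w}|+\|\zeta\|_{L^\infty})\log(2+\|w\|_3),
\]
and Proposition~\ref{energy}(i) with $s=s_0=3$ yield
\[
\log(2+\|w(t)\|_3)\leq C+C\int_0^t\log(2+\|w\|_3).
\]
By Gronwall's inequality $\|w\|_3$ is bounded on $[0,1)$.
\end{proof}

\subsection{The criterion}

\begin{proposition}\label{crit}
Let $(G^1,\dots,G^r)$ be generating. Let $G=U+g$ be a linear combination of the $G^j$ with Diophantine mean $U$, and let $\eta$ be given by Proposition~\ref{spin}. Suppose that for $\nu=0$ system (\ref{sys}) can be steered from rest to two states $q^+,q^-$ with
\[
|q^+-U|_*\leq\eta,\qquad |q^-+U|_*\leq\eta .
\]
Then (\ref{sys}) is approximately controllable along $\cL$ for every $\nu\geq0$. $\Box$
\end{proposition}

\begin{proof}
Fix $\nu\geq0$, $s\geq s_0$ and $u_0,u_1\in\cH$ with $\mean{u_1-u_0}\in\cL$.

{\em Step 1: two reference trajectories.} By scaling, the states $Aq^\pm$ are also attainable from rest for $\nu=0$. Since we may wait at rest, they are attainable in the same time $T_0$. Continue the two motions with the forces $\pm\dot aG$. The field $h$ is the same for $G$ and $-G$. So Proposition~\ref{spin} gives controlled Euler trajectories
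\[
u^\pm=\pm aU+\phi h+z^\pm\quad\mbox{on }[-T_0,1),\qquad u^\pm(-T_0)=0,
\]
where $z^\pm$ are bounded in $\cH$. They have the form (\ref{form}), with $(\pm a,\pm\theta)$ in place of $(a,\theta)$.

{\em Step 2: data and viscosity at first order.} Define $y^\pm$ on $[-T_0,1)$ by the linear equations
\[
\dot y^\pm+\beta(u^\pm,y^\pm)=\pm\nu\Delta u^\pm,\qquad y^+(-T_0)=u_0,\quad y^-(-T_0)=-u_1 .
\]
We claim that $y^\pm$ are bounded in $\cH$. Put $Y=\nu\theta D^{-1}\Delta h$, so that $\beta(\pm aU,Y)=\pm\nu\phi\Delta h$. Then $w=y^\pm-Y$ solves
\[
\dot w+\beta(u^\pm,w)=\pm\nu\Delta z^\pm-\dot Y-\beta(\phi h+z^\pm,Y).
\]
By (\ref{theta}), both $Y$ and the right-hand side are bounded in $\cH$. The claim follows from Proposition~\ref{energy}(i), with $\kappa=0$ and zero viscosity.

For $0<\varepsilon\leq1$ set
\begin{align*}
V^+(t)&=(u^++\varepsilon y^+)(t), & -T_0&\leq t<1,\\
V^-(t)&=-(u^-+\varepsilon y^-)(-t), & -1&<t\leq T_0 .
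\end{align*}
Consider system (\ref{sys}) {\em with viscosity $\varepsilon\nu$}. The curve $V^+$ satisfies it, with the control of $u^+$, up to the residual $\varepsilon^2(B(y^+)-\nu\Delta y^+)(t)$. The curve $V^-$ satisfies it, with the reversed control of $u^-$, up to the residual $\varepsilon^2(B(y^-)+\nu\Delta y^-)(-t)$. Moreover
\[
V^+(-T_0)=\varepsilon u_0,\qquad V^-(T_0)=\varepsilon u_1 .
\]
Both curves have the form (\ref{form}); for $V^-$ the functions $a,\theta$ are replaced by $a(-t),-\theta(-t)$. Therefore Proposition~\ref{energy} applies to $V^+$ on $[-T_0,t_n]$ and to $V^-$ on $[-t_n,T_0]$, {\em with constants independent of $n$ and $\varepsilon$}.

{\em Step 3: acceleration, correction, deceleration.} Fix a sufficiently small $\varepsilon$. Let $u$ be the solution with viscosity $\varepsilon\nu$ which starts from $\varepsilon u_0$ at time $-T_0$ and is driven by the control of $u^+$. By Proposition~\ref{energy}(ii) it exists on $[-T_0,1)$, and $\|u-V^+\|_s\leq C\varepsilon^2$. By part (i), $u-V^+$ is then bounded in $\cH$. Since $\phi(t_n)=0$, we can write
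\[
u(t_n)=A_nU+w_n,\qquad V^-(-t_n)=A_nU+w_n',\qquad A_n=8^nA,
\]
with $w_n,w_n'$ bounded in $\cH$. The means of these two states lie in $\varepsilon\mean{u_0}+\cL$ and $\varepsilon\mean{u_1}+\cL$ respectively. Hence $\mean{w_n'-w_n}\in\cL$.

Proposition~\ref{split} provides an index $n$ and a control which steers $u(t_n)$, in time $1$, to within $\varepsilon^2$ of $V^-(-t_n)$ in the norm $\|\cdot\|_s$. We stop the acceleration at $t_n$ and apply this control. After it we apply the control of $V^-$ on $[-t_n,T_0]$. By Proposition~\ref{energy}(ii) the solution exists to the end, and finishes within $C\varepsilon^2$ of $\varepsilon u_1$. The whole control is piecewise smooth, and it lasts less than $2T_0+3$.

{\em Step 4: scaling.} Apply the scaling with $\lambda=1/\varepsilon$. We get a trajectory of (\ref{sys}) with viscosity $\nu$ which starts at $u_0$, lasts less than $(2T_0+3)\varepsilon$, and ends within $C\varepsilon$ of $u_1$ in the norm $\|\cdot\|_s$. Here $C$ and $T_0$ do not depend on $\varepsilon$. Thus $u_0\rightsquigarrow u_1$, and Remark~\ref{time} completes the proof.
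\end{proof}

\subsection{Reaching uniform flows in dimension two}

If $g$ is small, single impulses $\pm G$ verify the hypothesis of Proposition~\ref{crit}. For large $g$ we apply $N$ impulses. Their means add up to $NU$, and we want the remaining parts to add up to $O(\sqrt N)$ only. We have almost no information on the Euler flow between the impulses. The waiting times are chosen so that conservation of the $L^6$ norm of vorticity is enough.

\begin{proposition}\label{train}
Let $d=2$, $g\in\cH$, $\mean{g}=0$. For almost every $U\in\R^2$ and every $\eta>0$, the system $\dot u+B(u)=(U+g)v(t)$ can be steered from rest to a state $q$ with $|q-U|_*<\eta$. $\Box$
\end{proposition}

\begin{proof}
Fix an integer $N\geq2$ and consider the increasing integers
\[
n_j=jN^N+N^{N-j},\qquad j=1,\dots,N .
\]
Starting from rest, add $U+g$ to the state $N$ times. Between the $j$-th and the $(j+1)$-st impulse let the fluid move freely during the time $(n_{j+1}-n_j)/j$. Denote by $\Phi_j$ the Euler flow over this time; it does not depend on $U$. By Galilean invariance the state after the $j$-th impulse is $jU+w_j(\cdot-n_jU)$, where
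\[
w_1=g(\cdot+n_1U),\qquad w_{j+1}=\Phi_j(w_j)+g(\cdot+n_{j+1}U).
\]
The fields $w_j$ have zero mean. They depend continuously on $U$, and only on its class in $\T^2$. Put
\[
\mu_j=\int_{\T^2}\int_{\T^2}(\curl w_j)^6\,dx\,dU .
\]

Let $j<N$, $\psi=\curl g$ and $\omega=\curl\Phi_j(w_j)$. Vorticity is transported by the Euler flow, so $\iint\omega^6=\mu_j$. The binomial formula and H\"older's inequality give
\begin{equation}\label{binom}
\mu_{j+1}\leq\mu_j+6\iint\omega^5\,\psi(x+n_{j+1}U)\,dx\,dU+C(1+\mu_j^{2/3}).
\end{equation}
Here and below $C$ depends only on $g$.

In the double integral substitute $U\mapsto U+2\pi N^{j-N}l$, where $l\in\Z^2$. The numbers $n_1,\dots,n_j$ are divisible by $N^{N-j}$, so $\omega$ does not change. On the other hand $n_{j+1}U$ is shifted by $2\pi l/N$ modulo $2\pi\Z^2$. Averaging over $l\in\{1,\dots,N\}^2$, we may replace $\psi$ in (\ref{binom}) by
\[
N^{-2}\sum_l\psi(\cdot+2\pi l/N).
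\]
This is a Riemann sum for $\mean{\psi}=0$, so its modulus is at most $C/N$. Therefore
\[
\mu_{j+1}\leq\mu_j+CN^{-1}\mu_j^{5/6}+C(1+\mu_j^{2/3}).
\]
For $\mu=\max(1,\mu_1,\dots,\mu_N)$ summation gives $\mu\leq C\mu^{5/6}+CN\mu^{2/3}$. Hence $\mu\leq CN^3$.

Now let $N$ vary, and denote by $w^{(N)}$ the last field $w_N$ of the $N$-th train. We have shown that
\[
\sum_{N\geq2}\int_{\T^2}\big(N^{-1}|w^{(N)}|_*\big)^6\,dU\leq C\sum_{N\geq2}N^{-3}<\infty .
\]
So $N^{-1}|w^{(N)}|_*\to0$ for almost every $U$. For such $U$ choose $N$ with $|w^{(N)}|_*<N\eta$. By (b) and continuous dependence, the impulses can be replaced by short constant controls, with the final state $u$ still satisfying $|u-NU|_*<N\eta$. Scaling with $\lambda=1/N$ shows that $q=u/N$ is attainable from rest.
\end{proof}

\section{Proofs of Theorems~\ref{generic}--\ref{visc}}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{open}]
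The density hypothesis implies $\cL=\R^d$. By Proposition~\ref{alg}(iii) it also implies that the family is generating. Both properties persist under small perturbations.

Fix a Diophantine vector $U$ and a combination $G=\sum c_jG^j=U+g$ with mean $U$. If $\delta$ is small, every perturbed family has a combination $\sum\tilde c_j\tilde G^j=U+\tilde g$ with the same mean $U$, with $\tilde c_j$ close to $c_j$, and hence with $\|\tilde g\|_m\leq\|g\|_m+1$. So one number $\eta$ in Proposition~\ref{spin} serves for all these families.

By hypothesis two controls steer the unperturbed Euler system from rest to within $\eta/2$ of $U$ and of $-U$ in the norm $|\cdot|_*$. By continuous dependence on the force, for small $\delta$ the same two controls steer the perturbed system to within $\eta$ of $\pm U$. Apply Proposition~\ref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
Almost every $U$ is Diophantine and satisfies the conclusion of Proposition~\ref{train} both for $(U,g)$ and for $(-U,-g)$. For such $U$ and generating $g$ apply Proposition~\ref{crit}. The converse follows from Proposition~\ref{alg}(iii).
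\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Openness follows from Theorem~\ref{open}. To prove density take any family. Perturb $g^1=G^1-\mean{G^1}$ to make it generating (Proposition~\ref{alg}(ii)). Then perturb $\mean{G^1}$ into the set of full measure found in the previous proof. Finally perturb $\mean{G^2}$ to get $\cL=\R^2$. By Proposition~\ref{crit}, applied with $G=G^1$, the new family is controlling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{near}]
Necessity follows from Proposition~\ref{alg}(iii). For sufficiency fix a Diophantine $U$, and let $\eta$ correspond to $U$ and to the bound $\|g\|_m\leq1$. For small $\delta$ we have $\cL=\R^d$, and the combination $G=U+g$ of the $G^j$ with mean $U$ satisfies $\|g\|_m\leq C\delta$. Decrease $\delta$ so that $\|g\|_m\leq1$ and $|g|_*<\eta$. By (b), short constant controls along $\pm G$ steer the Euler system from rest to within $\eta$ of $\pm U$. Apply Proposition~\ref{crit}.
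\end{proof}

\begin{proof}[Proof of Theorem~\ref{visc}]
Necessity again follows from Proposition~\ref{alg}(iii). For sufficiency let $G=U+g$ be a combination of the forces with nonresonant mean $U$. Free solutions of zero mean satisfy
\[
\tfrac{d}{dt}\|w\|_s^2\leq(C_s\|w\|_{C^1}-2\nu)\|w\|_s^2 .
\]
We use this first for $s=s_0$ and then for all larger $s$. It shows that for a small $\sigma>0$ the free solution issued from $\sigma g$ is global and tends to $0$ in $\cH$.

Let $\mathcal{R}$ be the closure in $\cH$ of the set attainable from rest. By continuous dependence, controlled trajectories which start in $\mathcal{R}$ stay in it. If a constant field $c$ belongs to $\mathcal{R}$, then $c+\sigma G\in\mathcal{R}$ by (b). Free motion and Galilean invariance then give $c+\sigma U\in\mathcal{R}$. Hence $n\sigma U\in\mathcal{R}$ for all $n\geq0$. For a given target $w$ of zero mean it remains to apply Proposition~\ref{split} with $A_n=n\sigma$, $w_n=0$, $w_n'=w$.

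The last assertion holds because for $r\geq d$ the generating families with $\cL=\R^d$ form an open dense set.
\end{proof}

\section{Concluding remarks}

1. For $d\geq3$ we have proved that the set of controlling families is open, and nonempty for $r\geq d$. We have not proved that it is dense; Theorem~\ref{visc} is a weaker substitute. The obstacle lies in Proposition~\ref{train}, which uses global regularity and conservation of vorticity for the Euler equation.

2. The mean velocity is essential for our construction. Families of zero-mean forces, which include those of \cite{AS1,AS2}, form a subspace of finite codimension in $\cH^r$, and structural stability inside this subspace is not covered by our results. Nor do we treat the general domains mentioned in \cite{Sa}, which carry no uniform flows.

\end{document}
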